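# Favors or Information? Generic Identification with Unknown Supersmooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected candidates may succeed because evaluators favor them or because evaluators know more about them. Bramoullé and Huremović separate these channels using promotion decisions alone, provided that one latent error distribution is known and that promotion probabilities have full support. I show that smoothness can generically replace both requirements. Suppose that the bonus from favors is constant, that errors are independent of observables, and that errors are supersmooth of order 3/2. The last condition holds for any error with an independent normal component, however small. Then, for every pair of error distributions and all but at most one value of the bonus, any arc of the curve relating connected to unconnected promotion probabilities identifies the model within this class, up to scale. The bonus, both error distributions and the unrestricted grade function are all recovered. I characterize the exceptions exactly and show that the order 3/2 cannot be lowered. I also give a consistent estimator. With normal signals, full support and favors proportional to the number of ties, a mean-variance jury's risk aversion is generically identified as well.

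## 1. Introduction

Knowing a member of the jury raises a candidate's chances of promotion (Zinovyeva and Bagues, 2015). The appropriate response depends on the reason. Excluding connected evaluators removes favors, but it also discards what those evaluators know.

Bramoullé and Huremović (2026), henceforth BH, show how to measure the two channels without data on later performance. A favor shifts a candidate's latent grade, while private information disperses it. Their identification theorem has two demanding requirements. The researcher must know the error distribution of unconnected candidates, which serves as an *anchor*. She must also observe candidates at every level of promotion probability.

Both requirements matter. The grade scale is unobserved, and a pure spread on one scale becomes a spread plus a shift on another. The choice of anchor can therefore determine the sign of the measured favor. Full support fails in competitive settings. In BH's Spanish data, almost no candidate has an even chance of promotion without a connection.

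The obstacle is that any increasing transformation of the grade scale leaves the data unchanged. I show that nonlinear transformations almost never preserve one qualitative property of the errors. Suppose that the jury's assessment includes some independent normal noise, with unknown and possibly tiny variance. The rest of the error may be skewed, multimodal, discrete or heavy-tailed. Then, generically, there is only one grade scale on which both groups' errors contain such noise, and the data determine it.

The analysis has three stages. First, I study BH's benchmark model, with a constant bonus and errors independent of observables. I assume that the characteristic functions of the errors decay at least as fast as $\exp(-c|\omega|^{3/2})$. The key object is the *promotion curve* $G$, which maps a candidate's chances when unconnected to her chances when connected. Call $G$ exceptional if, near $p=0$, it is a convergent power series in some root $p^{1/m}$. Theorem 1 gives a dichotomy. If $G$ is not exceptional, any arc of it identifies the entire model within this smoothness class, up to scale. If $G$ is exceptional, the error distributions consistent with the data are dense, up to location.

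Second, I ask how often identification fails. Theorem 2 shows that, for any two error distributions in the class, at most one value of the bonus is exceptional. One exception is unavoidable, since connections that have no effect reveal nothing about the errors. Proposition 1 shows that generic identification fails for every exponent below 3/2.

Third, I extend the result. With full support and two connection profiles whose errors lie in the class, generic identification needs no smoothness of the unconnected error (Theorem 3). BH leave open how to separate favors and information from risk aversion. Corollary 2 does so for a mean-variance jury with normal signals and favors proportional to the number of ties. Proposition 2 provides a consistent estimator for the benchmark model under a third-moment condition.

The question goes back to Heckman and Siegelman (1993) and Heckman (1998), who showed that unequal error variances confound tests of discrimination. Neumark (2012) addresses this with a heteroskedastic probit. BH free the index and one of the two error distributions, drawing on Lu's (2016) link between private information and random choice. Here all three are unknown. Classical results on binary choice with an unknown error distribution restrict the index instead, through homogeneity or additivity (Matzkin, 1992) or a special regressor (Lewbel, 2000). I use no such restriction and no variation in the promotion threshold.

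The promotion curve is, up to reflection, a receiver operating characteristic curve. Such curves are invariant under increasing transformations (see Gneiting and Vogel, 2018). Normal mixtures have been used to model them (Cheam and McNicholas, 2016) and to model binary choice (Geweke and Keane, 1999). The closest identification result I know is that of Kivva et al. (2022), who recover latent Gaussian mixtures up to an affine map when the unknown transformation is piecewise affine. Here the transformation is any increasing function.

The proofs draw on the factorization theory of entire functions (Pólya, 1926; Gross and Yang, 1974). The inner function constructed in Lemma 2 is closely related to the greatest common right factor of Eremenko and Rubel (1996).

Section 2 analyzes the benchmark model and Section 3 the exceptions. Section 4 extends the model, Section 5 treats estimation and Section 6 concludes. Appendix A proves two lemmas and lists the classical facts (F1)–(F4) used throughout.

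## 2. Benchmark model

### 2.1 Grades and promotion

I adopt BH's model. Candidate $i$ has ability $\varphi(\mathbf x_i)+u_i+v_i$, where $u_i$ and $v_i$ have mean zero. The econometrician sees $\mathbf x_i$, and the jury also sees $v_i$. An unconnected candidate receives the grade $\varphi(\mathbf x_i)+v_i$.

For a connected candidate, the jury sees a further signal $\theta_i$ and adds a bonus $B$. Her grade is $\varphi(\mathbf x_i)+w_i+B$, where $w_i=v_i+\mathbb E(u_i\mid\theta_i,v_i)$. Connections are conditionally random, and $(u_i,\theta_i,v_i)$ is independent of $\mathbf x_i$. Candidates with nonnegative grades are promoted.

Let $\Lambda_0$ and $\Lambda_1$ be the cumulative distribution functions (cdfs) of $-v_i$ and $-w_i$. The promotion probabilities of unconnected and connected candidates are

$$
\mathbb P_0(\mathbf x)=\Lambda_0(\varphi(\mathbf x)),\qquad \mathbb P_1(\mathbf x)=\Lambda_1(\varphi(\mathbf x)+B).\tag{1}
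$$

The econometrician knows both on a set $\mathcal X$.

A *structure* $(\varphi,\Lambda_0,\Lambda_1,B)$ consists of any function $\varphi:\mathcal X\to\mathbb R$, two cdfs with mean zero, and a real number. Two structures are *equivalent* if they generate the same probabilities (1). Every structure is equivalent to its *rescalings*

$$
\big(a\varphi,\ \Lambda_0(\cdot/a),\ \Lambda_1(\cdot/a),\ aB\big),\qquad a>0.
$$

Rescaling only changes the unit of grades. It preserves the sign of $B$. It also preserves BH's decomposition of the impact of a connection into an information effect and a favor effect:

$$
IE=\Lambda_1(\varphi)-\Lambda_0(\varphi),\qquad FE=\Lambda_1(\varphi+B)-\Lambda_1(\varphi).\tag{2}
$$

Let $\mathcal S_\alpha$ be the set of cdfs $F$ such that, for some $C,c>0$,

$$
\Big|\int e^{i\omega t}\,dF(t)\Big|\le C\exp(-c|\omega|^\alpha)\quad\text{for all }\omega\in\mathbb R.
$$

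Adapting the terminology of Fan (1991), I call these cdfs *supersmooth of order $\alpha$*. Write $\mathcal S=\mathcal S_{3/2}$.

**Assumption S.** $\Lambda_0,\Lambda_1\in\mathcal S$.

**Assumption V.** The set $\mathbb P_0(\mathcal X)$ has a limit point in $(0,1)$.

The class $\mathcal S$ contains the normal distributions and is closed under convolution with any distribution. Suppose, for instance, that $v_i$ is an arbitrary variable plus independent normal noise, and that $(u_i,\theta_i)$ is independent of $v_i$. Then Assumption S holds for every signal structure. Assumption V holds as soon as unconnected candidates' chances cover some interval, say 5% to 6%.

### 2.2 Identification

Put $F_0=\Lambda_0$ and $F_1=\Lambda_1(\cdot+B)$. These cdfs have means $0$ and $-B$. The *promotion curve* is $G=F_1\circ F_0^{-1}$, so that $\mathbb P_1=G(\mathbb P_0)$.

**Definition.** The curve $G$ is *exceptional* if $G(p)=\psi(p^{1/m})$ for all small $p>0$, for some integer $m\ge1$ and some function $\psi$ holomorphic near $0$.

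The argument has three steps. Under Assumption S, $(F_0,F_1)$ parametrizes a complex curve, and any real arc determines that curve. The uniformization theorem then gives the curve a canonical coordinate. Finally, growth estimates show that this coordinate is an affine function of the grade, unless $G$ is exceptional.

**Theorem 1.** *Consider a structure satisfying Assumptions S and V.*

*(i) If $G$ is not exceptional, every equivalent structure satisfying Assumption S is a rescaling of it. Thus $B$, $\Lambda_0$, $\Lambda_1$ and $\varphi$ are identified up to scale, and the effects (2) are identified.*

*(ii) If $G$ is exceptional, identification fails, even under full support. Among equivalent structures satisfying Assumption S, the unconnected error distributions and their translates are weakly dense in the set of all distributions. If $G(p)-p$ takes both signs, the bonuses of these structures take both signs.*

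The proof uses two lemmas, proved in Appendix A. An entire function is called *real* if it is real on $\mathbb R$. I write $M(r,f)=\max_{|z|=r}|f(z)|$. Constants $C$ and $c$ may change from line to line.

**Lemma 1.** *(a) Every $F\in\mathcal S$ is strictly increasing and extends to a real entire function with*

$$
\log|F(x+iy)|\le C(1+|y|^3).\tag{3}
$$

*Moreover, $F(x+iy)\to0$ as $x\to-\infty$, uniformly for bounded $y$.*

*(b) If $F\in\mathcal S$ and $F=A\circ k$, with $A$ entire and $k$ real entire, then $k$ is either affine or bounded on $\mathbb R$.*

*(c) Let $\beta>1$. If a probability density $f$ is entire and $\int|f(x+iy)|\,dx\le\exp(C(1+|y|^\beta))$ for all $y$, then its cdf belongs to $\mathcal S_{\beta/(\beta-1)}$.*

Say that a pair $\Gamma$ of entire functions has an *analytic endpoint* if $\Gamma(t)=\eta(s(t))$ for all sufficiently negative real $t$. Here $\eta$ must be a $\mathbb C^2$-valued function holomorphic near $0$, and $s$ must be real-analytic with $s(t)\to0$ as $t\to-\infty$.

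**Lemma 2.** *Let $\Gamma=(F,g)$, where $F\in\mathcal S$ and $g$ is a nonconstant real entire function.*

*(a) If $\Gamma$ has an analytic endpoint, then $\Gamma=(A_0\circ k,A_1\circ k)$, where $A_0,A_1,k$ are real entire and $k$ is an increasing bijection from $\mathbb R$ to $(0,1)$. In particular, $g$ is bounded on $\mathbb R$.*

*(b) Suppose that $\Gamma$ has no analytic endpoint. Let $h$ be nonconstant and holomorphic on a disc. If $\Gamma\circ h$ extends to an entire map, then $h$ extends to an entire function.*

**Proof of Theorem 1.** I first check that $G$ is exceptional if and only if $\Gamma=(F_0,F_1)$ has an analytic endpoint. If $G$ is exceptional, take $s=F_0^{1/m}$ and $\eta(s)=(s^m,\psi(s))$.

Conversely, suppose that there is an analytic endpoint, and apply Lemma 2(a). The function $A_0$ vanishes at $0$ and is positive on $(0,1)$. So near $0$ we can write $A_0=a_0^m$, with $a_0$ real and holomorphic, $a_0(0)=0$ and $a_0'(0)>0$. Then $G(p)=A_1(a_0^{-1}(p^{1/m}))$ for small $p$.

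*Part (i).* Mark the equivalent structure with tildes.

*Step 1: the curves share an arc.* The curves $G$ and $\tilde G$ agree on $\mathbb P_0(\mathcal X)$, which has a limit point $p_0=F_0(t_0)$. Since $F_0$ is analytic and strictly increasing, $F_0(t)=p_0+\ell(t)^m$ near $t_0$, with $m$ odd and $\ell$ an invertible real-analytic germ. The same holds for $\tilde F_0$ with an odd exponent $\tilde m$. The function

$$
s\mapsto(G-\tilde G)(p_0+s^{m\tilde m})
$$

is therefore analytic near $0$, and its zeros accumulate at $0$. Hence $G=\tilde G$ near $p_0$.

*Step 2: the change of scale is affine.* Let $h=F_0^{-1}\circ\tilde F_0$. The zeros of $F_0'$ are isolated. So there is an interval on which $h$ is real-analytic and increasing, and on which $(\tilde F_0,\tilde F_1)=\Gamma\circ h$. This identity extends to a complex disc.

By Lemma 2(b), $h$ extends to a real entire function, and $\tilde F_j=F_j\circ h$ on $\mathbb C$ for $j=0,1$. Apply Lemma 1(b) to $\tilde F_0=F_0\circ h$. The function $h$ is not bounded on $\mathbb R$, because $\tilde F_0$ takes every value in $(0,1)$. Hence $h(t)=t/a+b$ with $a>0$.

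*Step 3: location.* Both $F_0$ and $\tilde F_0$ have mean zero, so $b=0$. Comparing the means of $F_1$ and $\tilde F_1$ gives $\tilde B=aB$, and hence $\tilde\Lambda_1=\Lambda_1(\cdot/a)$. Finally, $\tilde\varphi=\tilde F_0^{-1}(\mathbb P_0)=a\varphi$.

*Part (ii).* Write $F_j=A_j\circ k$ as in Lemma 2(a). Each $A_j$ restricts to an increasing bijection of $[0,1]$.

Since $k$ is nonconstant and bounded on $\mathbb R$, (F1) gives $\log M(r,k)\ge cr$ for large $r$. Pólya's inequality (F3) and the bound (3) then give $\log M(e^{cr},A_j)\le Cr^3$ for large $r$, with a smaller $c$. By Cauchy's estimate,

$$
\log M(R,A_j')\le C(\log R)^3\qquad(R\ge2).\tag{4}
$$

Let $K$ be any cdf with a finite mean and a compactly supported characteristic function. Fourier inversion and (F4) give

$$
|K(x+iy)|\le Ce^{C|y|},\qquad \int|K'(x+iy)|\,dx\le e^{C|y|}.
$$

Define $\tilde F_j=A_j\circ K$. This is a cdf with density $A_j'(K)K'$, so it has a finite mean. By (4) and Lemma 1(c) with $\beta=3$, it belongs to $\mathcal S$.

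Translate $K$ so that $\tilde F_0$ has mean zero, and set

$$
\tilde\varphi=K^{-1}\circ k\circ\varphi,\qquad \tilde B=\int(A_1-A_0)(K(t))\,dt,\qquad \tilde\Lambda_0=\tilde F_0,\qquad\tilde\Lambda_1=\tilde F_1(\cdot-\tilde B).
$$

This is an equivalent structure satisfying Assumption S.

Before the translation, $K$ can be chosen arbitrarily close in $L^1$ to any compactly supported cdf $K_0$. To do so, convolve $K_0$ with the density proportional to $(\sin(nt)/t)^4$ and let $n\to\infty$. The cdfs $A_0\circ K_0$ comprise all compactly supported cdfs, which proves density.

Finally, fix $p\in(0,1)$. Let $K_0$ put mass $A_0^{-1}(p)$ at $0$ and the remaining mass at $1$. Since $A_1-A_0$ is Lipschitz on $[0,1]$ and vanishes at both ends, $\tilde B$ converges to $G(p)-p$. This proves the last claim. ∎

Three features of the result deserve comment.

First, part (i) compares the true structure with every supersmooth alternative. It therefore remains valid under further restrictions, such as independence between $v_i$ and $w_i-v_i$. The alternatives built in part (ii), and in Proposition 1 below, are structures in the sense of (1) and need not satisfy such restrictions.

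Second, the criterion can be checked in examples. An exceptional curve satisfies $\log F_1=r\log F_0+O(1)$ as $t\to-\infty$, for some $r>0$. In the heteroskedastic probit,

$$
\log F_0=-\tfrac{t^2}{2}-\log|t|+O(1),\qquad \log F_1=-\tfrac{(t+B)^2}{2\sigma^2}-\log|t|+O(1).
$$

This forces $\sigma=1$ and $B=0$. So whenever connections have an effect, the probit is identified against all supersmooth alternatives with arbitrary grade functions.

Third, part (ii) is not vacuous when connections matter. Let $\Phi$ be the standard normal cdf, and take $F_1=\Phi$ and $F_0=3\Phi^2-2\Phi^3$. Both belong to $\mathcal S$, by Lemma 1(c). Their curve is exceptional and crosses the diagonal.

## 3. When does identification fail?

The next result shows that exceptions are rare for every pair of error distributions, and not only for typical pairs.

**Theorem 2.** *For any $\Lambda_0,\Lambda_1\in\mathcal S$, there is at most one $B\in\mathbb R$ for which the promotion curve is exceptional.*

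**Proof of Theorem 2.** Suppose that $B>B'$ are both exceptional. Put $H=\Lambda_1(\cdot+B)$ and $b=B-B'$. For very negative $t$, both $H(t)$ and $H(t-b)$ are holomorphic functions of $\Lambda_0(t)^{1/m}$, for a common $m$. So the pair $(H,H(\cdot-b))$ has an analytic endpoint. By Lemma 2(a),

$$
H(z)=A_0(k(z)),\qquad H(z-b)=A_1(k(z)),
$$

where $k$ increases from $0$ to $1$ along $\mathbb R$.

*Step 1: $k(x+iy)\to0$ as $x\to-\infty$, uniformly for bounded $y$.* Take a small $\varepsilon$ such that $A_0$ has no zero on the circle $|s|=\varepsilon$. By Lemma 1(a), $|H|<\min_{|s|=\varepsilon}|A_0(s)|$ on the half-strip $\{x<-R,\ |y|<Y\}$ when $R$ is large. Thus $|k|\ne\varepsilon$ there. The half-strip is connected and contains real points with $|k|<\varepsilon$. So $|k|<\varepsilon$ throughout it.

*Step 2: translation acts on $k$ through an invertible germ.* Let $m_j$ be the order of the zero of $A_j$ at $0$. Since $0<A_1<A_0$ on $(0,1)$, we have $m_1\ge m_0$.

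Suppose that $m_1>m_0$. Then $H(t-b)\le H(t)^r$ for some $r>1$ and all very negative $t$. Iteration and monotonicity give $H(-t)\le\exp(-e^{\varepsilon t})$ for some $\varepsilon>0$ and all large $t$. By (3), the function

$$
f(\zeta)=H\big(-\tfrac2\varepsilon\log(1+\zeta)\big)
$$

is bounded by some constant $L$ on $\operatorname{Re}\zeta\ge0$. It also satisfies $|f(\zeta)|\le e^{-\zeta^2}$ for large real $\zeta$.

For each $N>0$, apply (F1) to $f(\zeta)e^{N\zeta}$ in the two quadrants. This shows that the product is bounded on the half-plane. A second application shows that it is bounded by $L$. Letting $N\to\infty$ gives $f=0$, which is false.

Hence $m_0=m_1$. Write $A_j=a_j^{m_0}$, where the $a_j$ are real germs with $a_j'(0)>0$, and let $\chi=a_0^{-1}\circ a_1$. Then

$$
k(z-b)=\chi(k(z))\tag{5}
$$

for very negative real $z$. By Step 1, (5) holds far enough to the left in every horizontal strip. We have $0<\chi(s)<s$ for small $s>0$, and the multiplier $\mu=\chi'(0)$ lies in $(0,1]$. Below, $\chi^n$ denotes the $n$-th iterate.

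*Step 3: the case $\mu<1$.* By Koenigs' theorem (Milnor, 2006, §8), $\Theta=\lim\mu^{-n}\chi^n$ is an invertible germ with $\Theta\circ\chi=\mu\Theta$. It is real. Define

$$
E(z)=\mu^{-n}\,\Theta(k(z-nb)).
$$

By Step 1 and (5), on any compact set this expression is defined and independent of $n$ once $n$ is large. So $E$ is a nonconstant real entire function, and $E(z+b)=E(z)/\mu$. It is therefore unbounded on $\mathbb R$.

However, $(H,E)=(A_0,\Theta)\circ k$ for very negative $t$. This pair has an analytic endpoint, so Lemma 2(a) makes $E$ bounded on $\mathbb R$. This is a contradiction.

*Step 4: the case $\mu=1$.* Now $\chi(s)=s-cs^{\nu+1}+\cdots$, with $c>0$ and $\nu\ge1$. Let $U$ be a small disc about $0$ on which $\chi$ is injective. I use the Leau–Fatou theorem in the following form (Milnor, 2006, §10; Carleson and Gamelin, 1993, §II.5; Ilyashenko and Yakovenko, 2008, §21).

- Every orbit in $U\setminus\{0\}$ that tends to $0$ does so along one of $\nu$ attracting directions. The starting points associated with each direction form an open set. The positive axis is one of these directions.
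- For large $R$, there is an injective holomorphic map $\Psi$ from $\Omega=\{|\arg(\zeta-R)|<9\pi/10\}$ into $U$, real on the real axis, with $\chi(\Psi(\zeta))=\Psi(\zeta+1)$. Every orbit tending to $0$ along the positive direction eventually enters $\Psi(\Omega)$.

Let $D$ be any disc centered at $0$. For large $n_0$, the iterates $\chi^n$ tend uniformly to $0$ on the connected open set $W=k(D-n_0b)$, by Step 1 and (5). Since $(\chi^n)'(0)=1$, the set $W$ does not contain $0$. It contains positive numbers. By connectedness, all orbits starting in $W$ approach $0$ along the positive direction.

The set $\Psi(\Omega)$ is open and forward invariant. So on any compact set, $k(z-nb)\in\Psi(\Omega)$ for all large $n$. The formula

$$
E(z)=\Psi^{-1}(k(z-nb))-n\qquad(n\text{ large})
$$

therefore defines a real entire function with $E(z-b)=E(z)+1$. For every compact set $Z$,

$$
H=A_0\circ\Psi\circ E\quad\text{on }Z-nb,\text{ for all large }n.\tag{6}
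$$

Suppose first that $E$ is affine. By the identity theorem, (6) holds on all of $E^{-1}(\Omega)$. So $H$ is bounded outside an open sector of opening $\pi/4$. By (3) and (F1), it is bounded inside that sector too. This contradicts Liouville's theorem.

Suppose instead that $E$ is not affine, and hence not injective. Choose two distinct noncritical points with the same image. They yield a conformal map $\sigma$ on a small disc, different from the identity, with $E\circ\sigma=E$. Put $\sigma_n(z)=\sigma(z+nb)-nb$. Then $E\circ\sigma_n=E$. By (6), $H\circ\sigma_n=H$ for all large $n$.

Since $E$ is unbounded on $\mathbb R$, the pair $(H,E)$ has no analytic endpoint. By Lemma 2(b), both $\sigma_n$ and its inverse extend to entire functions. So $\sigma$ is affine, say $\sigma(z)=\kappa z+d$.

If $\kappa=1$, then $H$ has period $d\ne0$. If $\kappa\ne1$, then $H$ is invariant under $\sigma_{n+1}\circ\sigma_n^{-1}$, which is translation by $(\kappa-1)b\ne0$. A real period contradicts strict monotonicity. A nonreal period, together with (3), makes $H$ bounded on $\mathbb C$. Both are impossible. ∎

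Theorems 1 and 2 combine to give the main result.

**Corollary 1.** *Fix any zero-mean $\Lambda_0,\Lambda_1\in\mathcal S$ and any grade function for which Assumption V holds. For all but at most one $B\in\mathbb R$, the structure is identified up to scale among structures satisfying Assumption S.*

When $\Lambda_0=\Lambda_1$, the value $B=0$ gives $G(p)=p$, which is exceptional. Every nonzero bonus is then identified. Under Assumptions S and V, pure favoritism can therefore never be mistaken for information.

The exponent in Assumption S is the smallest one for which Corollary 1 holds.

**Proposition 1.** *For every $\alpha\in(0,3/2)$, there is a zero-mean $\Lambda\in\mathcal S$ with the following property. For all $\varphi$, all $B$ and all $\sigma>0$, the structure $(\varphi,\Lambda,\Lambda(\cdot/\sigma),B)$ is equivalent to a structure with errors in $\mathcal S_\alpha$ that is not a rescaling of it.*

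**Proof of Proposition 1.** The classes $\mathcal S_\alpha$ are nested, so assume $\alpha>6/5$. Put $\beta=\alpha/(\alpha-1)$ and $\rho=\beta/3$, so that $1<\rho<2$. Since $\rho>1$, there is a nonzero entire function with

$$
|f(z)|\le C\exp\big(-c|\operatorname{Re}z|^\rho+C|\operatorname{Im}z|^\rho\big)\tag{7}
$$

(Gelfand and Shilov, 1968, Chapter IV). Replace $f(z)$ by $f(z)\overline{f(\bar z)}$, normalize and translate. This gives a zero-mean density satisfying (7). Its cdf $\Lambda$ belongs to $\mathcal S$ by Lemma 1(c). The densities $f_j$ of $F_0$ and $F_1$ also satisfy (7), with other constants.

Let $\tilde F_j(t)=F_j(t^3)$, which has density $3t^2f_j(t^3)$. Write $z=x+iy$ and fix a small $\varepsilon>0$. If $|y|\le\varepsilon|x|$, then $|\operatorname{Re}z^3|\ge|x|^3/2$ and $|\operatorname{Im}z^3|\le4\varepsilon|x|^3$. Otherwise $|z|\le C|y|$. In both cases,

$$
|3z^2f_j(z^3)|\le C\exp(-c|x|^\beta+C|y|^\beta).
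$$

By Lemma 1(c), $\tilde F_j\in\mathcal S_\alpha$. Take $\tilde\varphi=\varphi^{1/3}$ and recenter. The resulting structure is equivalent to the original one. It is not a rescaling, because $t^3$ is not affine. ∎

## 4. Extended model

Now let $\mathbf c$ record the number and types of a candidate's ties. Suppose that, for every profile $\mathbf c$, the econometrician knows

$$
\mathbb P_{\mathbf c}(\mathbf x)=\Lambda_{\mathbf c}(\varphi(\mathbf x)+B(\mathbf c)),\qquad\mathbf x\in\mathcal X.
$$

Each $\Lambda_{\mathbf c}$ has mean zero, and $B(\mathbf 0)=0$. As in BH, favors and information may also depend on included characteristics such as gender. The result then applies to each value of those characteristics, with its own scale.

**Theorem 3.** *Let $\mathbf c$ and $\mathbf c'$ be two profiles with $\Lambda_{\mathbf c},\Lambda_{\mathbf c'}\in\mathcal S$. Suppose that the curve relating $\mathbb P_{\mathbf c'}$ to $\mathbb P_{\mathbf c}$ is not exceptional, which excludes at most one value of $B(\mathbf c')-B(\mathbf c)$. Suppose also that either*

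*(a) all error distributions belong to $\mathcal S$ and Assumption V holds, or*

*(b) $\varphi(\mathcal X)=\mathbb R$.*

*Then the grade function, all bonuses and all error distributions are identified up to a common scale, among structures satisfying the same smoothness restrictions.*

**Proof of Theorem 3.** The count of excluded values follows from Theorem 2. Write $F_{\mathbf e}=\Lambda_{\mathbf e}(\cdot+B(\mathbf e))$ for each profile $\mathbf e$.

Steps 1 and 2 of the proof of Theorem 1(i) do not use means. Applied to $(F_{\mathbf c},F_{\mathbf c'})$, they give $\tilde F_{\mathbf c}=F_{\mathbf c}\circ h$ for an increasing affine $h$. Hence $\tilde\varphi=h^{-1}\circ\varphi$, and $\tilde F_{\mathbf e}=F_{\mathbf e}\circ h$ on $\tilde\varphi(\mathcal X)$ for every $\mathbf e$.

Under (b), this set is $\mathbb R$. Under (a), it has a finite limit point, and the identity extends to $\mathbb R$ by analyticity. Step 3 of the same proof completes the argument. ∎

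In case (b), both profiles may be connected. The normal component can then come from the information that connections convey. The unconnected error may have any zero-mean distribution, including the logistic.

This applies to risk aversion. Following BH's Appendix A.1, suppose that the jury subtracts $\lambda$ times the posterior variance of ability from each grade. Information then raises average grades and looks like a favor.

**Corollary 2.** *Suppose that $u_i$ is normal and that each tie provides a signal equal to $u_i$ plus i.i.d. normal noise. Both variances are positive and unknown, and $u_i$, the noises, $v_i$ and $\mathbf x_i$ are independent. Let $v_i$ have any zero-mean distribution. Suppose that $n$ ties bring the bonus $\gamma n$, that $n=0,1,2$ are observed, and that $\varphi(\mathcal X)=\mathbb R$.*

*Given the other primitives, for all but at most one value of $\gamma$, the favor $\gamma$, the risk aversion $\lambda$ and the three error distributions are identified within this model, up to the unit of grades.*

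**Proof of Corollary 2.** Let $\sigma_u^2$ and $\sigma_\theta^2$ be the two variances. With $n$ ties, the posterior mean of $u_i$ is normal with variance

$$
s_n^2=\frac{n\sigma_u^4}{n\sigma_u^2+\sigma_\theta^2},
$$

and the posterior variance is $\sigma_u^2-s_n^2$. Absorb $-\lambda\sigma_u^2$ into $\varphi$. The total shift is then $T_n=\gamma n+\lambda s_n^2$, and $\Lambda_1,\Lambda_2\in\mathcal S$.

Except for at most one value of $\gamma$, Theorem 3(b) identifies $T_1$, $T_2$ and the error distributions up to scale. Near zero, the ratio of the characteristic functions of $\Lambda_n$ and $\Lambda_0$ is $\exp(-s_n^2\omega^2/2)$, which gives $s_n^2$. Since $s_2^2<2s_1^2$,

$$
\lambda=\frac{2T_1-T_2}{2s_1^2-s_2^2},\qquad\gamma=T_1-\lambda s_1^2.\qquad∎
$$

The separation rests on diminishing returns to information. Some restriction on favors is needed, because an unrestricted $B(n)$ could absorb $\lambda s_n^2$. The linear form is the one BH estimate.

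## 5. Econometric implementation

Return to the benchmark model. Theorem 1 suggests estimating the two promotion probabilities and then fitting a supersmooth curve through them. The second step requires no model of $\varphi$.

Let $\pi$ be a probability measure on $\mathcal X$. Let $\hat{\mathbb P}$ be an estimator of $\mathbb P=(\mathbb P_0,\mathbb P_1)$ based on $N$ observations. Assume that, for a known sequence $\delta_N\to0$,

$$
\int\|\hat{\mathbb P}-\mathbb P\|\,d\pi\le\delta_N\tag{8}
$$

with probability tending to one.

For an integer $L\ge1$, let $\mathcal K_L$ be the set of pairs of cdfs $(F_0,F_1)$ such that:

- $F_0$ has mean zero and variance one;
- both third absolute moments are at most $L$;
- both characteristic functions are bounded in modulus by $L\exp(-|\omega|^{3/2}/L)$.

For such a pair $\Gamma$, define

$$
Q_N(\Gamma)=\int\operatorname{dist}\big(\hat{\mathbb P}(\mathbf x),\Gamma(\mathbb R)\big)\,d\pi(\mathbf x).
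$$

Find the smallest $L$ for which some $\Gamma\in\mathcal K_L$ has $Q_N(\Gamma)\le\delta_N$. Let $(\hat F_0,\hat F_1)$ be any measurable choice of such a pair, defined arbitrarily if there is none. Let $\hat B$ be minus the mean of $\hat F_1$.

**Proposition 2.** *Suppose that Assumption S holds, that both errors have finite third absolute moments and that $G$ is not exceptional. Suppose that the support of the distribution of $\mathbb P_0$ under $\pi$ has a limit point in $(0,1)$. Normalize $\mathbb V(v_i)=1$. Then $\hat B\to B$ and $\sup_t|\hat F_j(t)-F_j(t)|\to0$ in probability, for $j=0,1$.*

**Proof of Proposition 2.** The sets $\mathcal K_L$ increase with $L$, and the true pair belongs to some $\mathcal K_{L_0}$. The moment bound makes this set tight and makes means and variances continuous on it. The set is weakly closed, and its cdfs are continuous. It is therefore compact in the uniform norm.

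Define $Q$ like $Q_N$, with $\mathbb P$ in place of $\hat{\mathbb P}$. This function is continuous in the uniform norm. If $Q(\tilde\Gamma)=0$, then $\tilde G=G$ on the support of the distribution of $\mathbb P_0$. The proof of Theorem 1(i) and the normalization then show that $\tilde\Gamma$ is the true pair.

On the event (8), the true pair has $Q_N\le\delta_N$. The estimate therefore lies in $\mathcal K_{L_0}$ and has $Q\le2\delta_N$. By compactness, the set $\{\Gamma\in\mathcal K_{L_0}:Q(\Gamma)\le2\delta_N\}$ shrinks to the true pair. ∎

## 6. Discussion and Conclusion

With supersmooth errors, promotion decisions generically reveal their own grade scale. Favors and information can then be separated without a known error distribution, using candidates from an arbitrarily narrow range of chances.

**Strength of the assumption.** The class $\mathcal S$ is weakly dense, but it is a real restriction. It excludes the exact logistic distribution, which is covered only through Theorem 3(b). Density also means that supersmooth structures approximate the unidentified structures of the unrestricted model. Proposition 2 is a pointwise result, and I claim no rate of convergence. Estimates based on short arcs may be very imprecise.

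**Maintained assumptions.** As in BH, the bonus is deterministic, and some observables must move grades without affecting favors or errors. A random bonus would be counted as part of the connected error.

**Discrimination.** Theorems 1 and 2 use only equation (1). The same equation describes correspondence studies in which two groups share an index of qualifications but differ in their thresholds and unobservables. Under Assumptions S and V, Corollary 1 therefore generically resolves the Heckman–Siegelman identification problem, with the index and both error distributions unknown.

## Appendix A: Auxiliary Results

### A.1. Classical facts

For (F1), (F2) and (F4), see Boas (1954, Chapters 1, 3 and 6). For (F3), see Pólya (1926).

**(F1) Phragmén–Lindelöf.** Let $f$ be holomorphic on a closed sector of opening less than $\pi/\rho$, with $\log|f(z)|\le C(1+|z|^\rho)$. Then any bound on $|f|$ on the boundary holds throughout the sector. Also, a nonconstant entire function that is bounded on $\mathbb R$ satisfies $\liminf_{r\to\infty}r^{-1}\log M(r,f)>0$.

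**(F2) Wiman.** A nonconstant entire function of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|f(z)|=\infty$. It is therefore unbounded on every unbounded connected set.

**(F3) Pólya.** There is an absolute constant $c_0>0$ such that, for entire $A$ and $k$ with $k(0)=0$,

$$
M(r,A\circ k)\ge M\big(c_0M(r/2,k),A\big).
$$

For general $k$, apply this to $A(\cdot+k(0))$ and $k-k(0)$. In particular, if $A\circ k$ has finite order and $k$ is not a polynomial, then $A$ has order zero.

**(F4) Plancherel–Pólya.** If $f$ is entire of exponential type $\tau$ and integrable on $\mathbb R$, then $\int|f(x+iy)|\,dx\le e^{\tau|y|}\int|f(x)|\,dx$.

### A.2. Proof of Lemma 1

*(a)* For every $c>0$, Young's inequality gives $|\omega||y|\le\frac c2|\omega|^{3/2}+C|y|^3$. Fourier inversion therefore yields an entire density with $|F'(x+iy)|\le Ce^{C|y|^3}$. Integrating vertically from the real axis gives (3).

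A nonconstant, nondecreasing analytic function is strictly increasing. By (3), the real translates of $F$ form a locally bounded family. As $x\to-\infty$, the translates $F(x+\cdot)$ tend to zero on $\mathbb R$. By Vitali's theorem, they tend to zero locally uniformly on $\mathbb C$.

*(b)* Suppose that $k$ is not a polynomial. By (3) and (F3), $A$ has order zero. It is nonconstant and bounded on the interval $k(\mathbb R)$. By (F2), this interval is bounded.

Now let $k$ be a polynomial of degree $d$. It is injective on $\mathbb R$, because $F$ is, so $d$ is odd. Suppose that $d\ge3$.

Near infinity, $k$ is a constant multiple of $\zeta(z)^d$, where $\zeta(z)=z+O(1)$ is univalent. For each $d$-th root of unity $\xi$, the point

$$
z'=\zeta^{-1}(\xi\zeta(z))=\xi z+O(1)
$$

satisfies $k(z')=k(z)$, and hence $F(z')=F(z)$. By (3), $\log|F(z)|\le C(1+|\operatorname{Im}\xi z|^3)$ for all $z$.

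Since $d$ is odd, the lines $\operatorname{Im}\xi z=0$ make up all the rays with arguments in $(\pi/d)\mathbb Z$. Therefore, for a fixed constant $C_1$,

$$
\log|F(re^{i\vartheta})|\le C_1\Big(1+r^3\operatorname{dist}\big(\vartheta,\tfrac\pi d\mathbb Z\big)^3\Big).
$$

Take a sector between two consecutive rays, and rotate it to $0<\vartheta<\pi/d$. For small $\delta>0$, on the rays $\vartheta=\delta$ and $\vartheta=\pi/d-\delta$ we have $\log|F|\le2C_1+C_1\delta^3r^d$.

Put $\varepsilon=C_1\delta^3/\sin(d\delta)$. The factor $\exp(i\varepsilon z^d)$ has modulus $\exp(-\varepsilon r^d\sin d\vartheta)\le1$ in the sector. So $F(z)\exp(i\varepsilon z^d)$ is bounded by $e^{2C_1}$ on these two rays and has order at most $3$ between them. The angle between the rays is less than $\pi/3$. By (F1), the bound $e^{2C_1}$ holds between them.

As $\delta\to0$, we have $\varepsilon\to0$. Hence $|F|\le e^{2C_1}$ in every sector, which contradicts Liouville's theorem. So $d=1$.

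*(c)* The function $f$ is integrable over each horizontal strip. We may therefore shift the contour in $\int e^{i\omega t}f(t)\,dt$, because the integrals over vertical sides vanish along a suitable sequence. For every $y>0$, the characteristic function is then at most $\exp(-|\omega|y+C(1+y^\beta))$ in modulus. Take $y=\varepsilon|\omega|^{1/(\beta-1)}$ with $\varepsilon$ small. ∎

### A.3. Proof of Lemma 2

*Step 1: the surface of branches.* I use the classical construction of the analytic configuration (Weyl, 1955, §§2–3). A *branch* is a germ of an injective holomorphic map $(\mathbb C,0)\to\mathbb C^2$ with nonconstant coordinates, taken up to an invertible change of parameter.

Every holomorphic germ with nonconstant coordinates factors through a unique branch. To find it, choose a parameter $s$ in which the first coordinate is a constant plus $s^m$. Then pass to the parameter $s^d$, where $d$ is the greatest common divisor of $m$ and the positive exponents occurring in the second coordinate.

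The branches form a Hausdorff one-dimensional complex manifold $\mathcal R$, with charts given by their parameters. The map $P:\mathcal R\to\mathbb C^2$ that sends a branch to its center is holomorphic.

Let $\eta$ be a holomorphic map from a domain to $\mathbb C^2$ with nonconstant coordinates. Let $\eta^\sharp(z)$ be its branch at $z$. Then $\eta^\sharp$ is holomorphic and $P\circ\eta^\sharp=\eta$. Moreover, $(\eta\circ h)^\sharp=\eta^\sharp\circ h$ for every nonconstant holomorphic $h$.

*Step 2: uniformization.* Let $\Sigma$ be the component of $\mathcal R$ that contains $\Gamma^\sharp(\mathbb C)$. It is not compact, because $P$ is nonconstant on it. Its universal cover is not the disc, because $\Gamma^\sharp$ would then lift to a bounded nonconstant entire function.

By the uniformization theorem, there is a holomorphic covering map $q:\mathbb C\to\Sigma$. Lift $\Gamma^\sharp$ to an entire function $k$ with $\Gamma^\sharp=q\circ k$, and put $A=P\circ q$. Then $A=(A_0,A_1)$ is entire and $\Gamma=A\circ k$. The function $k$ has two properties.

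**(U)** *If $h$ is nonconstant and holomorphic on a disc, and $\Gamma\circ h$ extends to an entire map $\tilde\Gamma$, then $k\circ h$ extends to an entire function.*

Indeed, $\tilde\Gamma^\sharp=q\circ k\circ h$ on the disc. So $\tilde\Gamma^\sharp$ maps $\mathbb C$ into $\Sigma$. Since $\mathbb C$ is simply connected, it has a lift through $q$ that agrees with $k\circ h$ on the disc.

**(E)** *If $\Gamma$ has an analytic endpoint, then $k(t)$ has a finite limit as $t\to-\infty$.*

Indeed, the identity $\Gamma=\eta\circ s$ extends to a complex neighborhood of each very negative $t$. So $\Gamma^\sharp(t)=\eta^\sharp(s(t))$, which tends to $\eta^\sharp(0)\in\Sigma$. The path eventually stays in an evenly covered neighborhood of this point. Its lift $k(t)$ then stays in one sheet and converges.

*Step 3: $k$ can be taken real.* Write $f^*(z)=\overline{f(\bar z)}$. Since $\Gamma$ is real, $\Gamma=A^*\circ k^*$. Apply (U) with $h$ a local inverse of $k^*$. This gives $k=J\circ k^*$ for some entire $J$.

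Conjugating gives $k^*=J^*\circ k$, so $J^*\circ J$ is the identity. Thus $J$ is injective, and hence affine. For real $t$, we have $k(t)=J(\overline{k(t)})$, which confines $k(\mathbb R)$ to a line.

Compose $k$ with an affine map that sends this line to $\mathbb R$, and adjust $A$ accordingly. Properties (U) and (E) are preserved. The map $A$ is real on the interval $k(\mathbb R)$, so it is real entire.

*Step 4: conclusion.* Since $F=A_0\circ k$, the function $k$ is strictly monotone on $\mathbb R$. By Lemma 1(b), it is affine or bounded on $\mathbb R$.

If $k$ is bounded on $\mathbb R$, a real affine normalization makes it an increasing bijection onto $(0,1)$. Then $\Gamma=A\circ k$ has an analytic endpoint, and the conclusion of (a) holds.

If $k$ is affine, (E) shows that $\Gamma$ has no analytic endpoint, and (U) gives the conclusion of (b). ∎
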